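\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}
\usepackage{cite}
\usepackage{url}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\te}{t_{\mathrm{end}}}
\newcommand{\ts}{t_{\mathrm{start}}}

\title{Merging Platoons onto a Multilane Road\\ with a Constant Number of Spare Lanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the offline problem of merging indivisible platoons of vehicles from $k$ incoming lanes onto $m$ interchangeable outgoing lanes while minimizing the maximum delay. Both $k$ and $m$ are part of the input, and platoons conflict only when they share a lane. For every fixed $\epsilon>0$, we give a randomized polynomial-time algorithm whose delay is at most $2+\epsilon$ times the $m$-lane optimum, using a number of spare outgoing lanes that depends only on $\epsilon$. When each platoon has its own incoming lane, the problem is that of minimizing the maximum waiting time on $m$ identical machines. In this case we show that a single spare lane yields a constant-factor approximation, and that $O(\log(1/\epsilon))$ spare lanes yield a $(1+\epsilon)$-approximation. A recent result on bin packing implies that matching the optimum exactly is NP-hard with any constant number of spare lanes.
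\end{abstract}

\section{Introduction}
Autonomous vehicles can travel in \emph{platoons}, tightly spaced convoys that should not be broken up at a junction. A long platoon can therefore hold up many others, and a controller that wants nobody to wait very long must sometimes leave the road empty while traffic is waiting. Besa Vial, Devanny, Eppstein, and Goodrich~\cite{BDEG} turned this tension into a scheduling problem: given the arrival times and lengths of all platoons, minimize the largest delay. They solved it for a constant number of lanes merging into one, and asked what happens when the number of merging lanes is unbounded.

A wide merge, such as the exit of a toll plaza, usually feeds more than one lane. We therefore let both the number $k$ of incoming lanes and the number $m$ of outgoing lanes be arbitrary. The case $m=1$ can be solved exactly, but the general case contains bin packing. It also resists the usual route to an approximation, which is to round all lengths to a fixed fraction of the target delay. In saturated traffic, each platoon passes its rounding error to the next one, and these errors add up without bound.

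In this paper we ask how much spare capacity is needed to overcome this difficulty. An algorithm may use $m+a$ outgoing lanes, and we compare its delay with the best delay possible on $m$ lanes. Simple rules gain little from a few spare lanes. If $m$ very long platoons arrive at time $0$ and $m$ platoons of length one arrive at time $1$, all on different incoming lanes, then the optimum is at most $2$, whereas first-come-first-served has delay at least $m/a-1$. We show that a constant number of spare lanes is nevertheless enough, however wide the road is and however long it stays saturated.

\subsection{Related Work}
The closest earlier work is that of Besa Vial {\it et al.}~\cite{BDEG}. For $n$ platoons and one outgoing lane, they test a proposed delay in time $O(n^k)$. They also solve a two-way crossing, and prove that a merge combined with such a crossing is NP-complete. Dasler and Mount~\cite{DM} prove hardness for grids of crossings.

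If each platoon has its own incoming lane, then platoons are non-preemptive jobs with release times, outgoing lanes are identical machines, and delay is waiting time. For one machine, an equivalent problem was solved by Garey, Tarjan, and Wilfong~\cite{GTW}. For many machines, first-come-first-served approximates the maximum \emph{flow} time within a constant factor~\cite{Mastrolilli}. Flow time includes the length of a job, however, so this says nothing about the waiting time when some jobs are long.

Fixing the delay and minimizing the number of lanes gives the \emph{machine minimization} problem for jobs with equal slack. Cieliebak {\it et al.}~\cite{CEHWW} prove NP-hardness when all slacks are at most two, and van Bevern, Niedermeier, and Such\'y~\cite{BNS} give an algorithm that is fixed-parameter tractable in the slack and $m$ together. For general time windows, randomized rounding~\cite{RT} uses $O(\sqrt{m\log n}+\log n)$ spare machines, and multiplicative guarantees are given in~\cite{CGKN,CubeRoot}. For bin packing, Hoberg and Rothvoss~\cite{HR} use logarithmically many spare bins, and it was recently shown that no constant number suffices unless $\mathrm{P}=\mathrm{NP}$~\cite{OpenAI,DoronArad}. We know of no earlier algorithm for the maximum delay in which the approximation ratio and the number of spare lanes are both independent of $n$ and $m$.

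Several of our ingredients are borrowed. Our first rounding step uses the dimension-counting method of Beck and Fiala~\cite{BF}, and groups time slots by fractional mass as Bansal and Kulkarni~\cite{BK} do for flow time. We measure load by a rate and a burst, following Cruz~\cite{Cruz}. We also use two-way rounding~\cite{Knuth} and the algorithmic local lemma~\cite{MT}.

\subsection{Our Contributions}
Let $\OPT$ be the minimum delay on $m$ outgoing lanes. We give randomized algorithms that run in expected polynomial time and always meet the following guarantees.
\begin{itemize}
\item If each platoon has its own incoming lane, we obtain delay $O(\OPT)$ on $m+1$ lanes (Theorem~\ref{thm:one}). The constant is absolute, though large.
\item Under the same assumption, we obtain delay $(1+\epsilon)\OPT$ on $m+O(\log(1/\epsilon))$ lanes, in time that is also polynomial in $1/\epsilon$ (Theorem~\ref{thm:eps}).
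\item If platoons share incoming lanes and may not pass each other, we obtain delay $(2+\epsilon)\OPT$ on $m+O_\epsilon(1)$ lanes, for every fixed $\epsilon>0$ (Theorem~\ref{thm:shared}).
\end{itemize}

All three algorithms begin by rounding a linear program. The rounded schedule may exceed $m$ lanes by a logarithmic amount, but we arrange that a large excess averages out over an exponentially short time. The main step then turns a bound on the average load into a bound on the load at every instant. We string the platoons into sequences that have small overlaps and gaps, and shift them at random so that the many small overlaps and gaps become a few long ones. A long overlap in one sequence is cancelled wherever it meets a long gap in another. Repeating this process thins out the overlaps until one lane can hold them all.

We also record two short consequences of known results. The algorithm of~\cite{GTW} answers the question of~\cite{BDEG} for one outgoing lane (Theorem~\ref{thm:single}), and the hardness result of~\cite{OpenAI} shows that some loss in delay is unavoidable with a constant number of spare lanes (Theorem~\ref{thm:hard}).

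\section{Definitions}
An instance has $k$ incoming lanes, $n$ platoons, and a number $m\le n$ of outgoing lanes. Platoon $j$ has an incoming lane, an integer \emph{release time} $r_j\ge0$, and an integer \emph{length} $p_j\ge1$. If $j'$ follows $j$ on an incoming lane, then $r_{j'}\ge r_j+p_j$. The instance is \emph{separated} if no two platoons share an incoming lane. We write $T=\max_j(r_j+p_j)$.

A \emph{schedule} gives each platoon a \emph{crossing time} $S_j$. It is \emph{valid} if $S_j\ge r_j$ for all $j$, and $S_{j'}\ge S_j+p_j$ whenever $j'$ follows $j$ on an incoming lane.\footnote{The corresponding condition in~\cite{BDEG} is printed with $r_j$ in place of $S_j$. We use the no-passing rule that the surrounding text describes.} Its \emph{delay} is $\max_j(S_j-r_j)$, and its \emph{load} at time $t$ is
\[
\lambda(t)=|\{j: S_j\le t<S_j+p_j\}|.
\]
Any platoon may use any outgoing lane, each outgoing lane accepts one platoon at a time, and there are no other conflicts. By greedy coloring of intervals, a schedule fits on $\ell$ lanes exactly when $\lambda\le\ell$ everywhere. Rounding all crossing times down preserves validity and the number of lanes, so $\OPT$ is an integer.

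For an integer $d$, a \emph{fractional schedule of delay $d$} gives each $S_j$ a probability distribution on $\{r_j,\dots,r_j+d\}$, such that for all integers $t$,
\[
\E\,\lambda(t)\le m,\qquad\text{and}\qquad \Pr[S_{j'}\le t+p_j]\le\Pr[S_j\le t]\ \text{ whenever $j'$ follows $j$}.
\]
These conditions form a linear program of size polynomial in $n$, $d$, and $T$.

We write $x^+=\max(x,0)$. For $\alpha,\beta\ge0$, a function $g$ of time is \emph{$(\alpha,\beta)$-bounded} if $\int_I g\le\alpha|I|+\beta$ for every bounded interval $I$. We call $\alpha$ the \emph{rate}.

We use three standard tools.
\begin{itemize}
\item \emph{Two-way rounding}~\cite{Knuth,Schrijver}. Suppose we have finitely many rational numbers and two laminar families of sets of them. In polynomial time we can replace the numbers by integers so that each number, and the sum over each set in either family, is rounded to its floor or ceiling.
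\item \emph{Bounded differences}~\cite{McDiarmid}. If a function of $\nu$ independent variables changes by at most $\Delta$ when one variable changes, then it exceeds its mean by $x$ with probability at most $\exp(-2x^2/(\nu\Delta^2))$.
\item \emph{The local lemma}~\cite{MT}. Consider finitely many bad events determined by independent variables. Suppose that for each bad event, the bad events sharing a variable with it, itself included, have probabilities summing to at most $1/4$. Then repeated resampling finds an outcome avoiding all of them, and the expected number of resamplings is at most the number of events.
\end{itemize}

\section{Polynomial-time Algorithms}

\subsection{One outgoing lane}
Garey, Tarjan, and Wilfong~\cite{GTW} show that, given jobs with lengths and preferred starting times, one can find in polynomial time a one-machine schedule that minimizes the largest absolute difference between an actual and a preferred starting time.

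\begin{theorem}\label{thm:single}
For $m=1$ and arbitrary $k$, a minimum-delay schedule can be found in polynomial time.
\end{theorem}

\begin{proof}
First ignore the no-passing rule. Up to a translation of time, a schedule with delay $d$ is a schedule in which each platoon starts within $d/2$ of its release time. So the algorithm of~\cite{GTW} finds the least possible $d$.

Now suppose that $j'$ follows $j$ on an incoming lane but crosses first. Among the platoons crossing during $[S_{j'},S_j+p_j)$, call those released before $r_{j'}$ early and the others late. Keeping the order within each kind, pack the early ones at the left end of this interval and the late ones at its right end. An early platoon is not postponed, and starts no sooner than $r_{j'}$. A late platoon is not advanced, and starts before $S_j+p_j\le r_{j'}+d$. All delays thus stay in $[0,d]$, and fewer pairs cross in the opposite order to their release times. After $O(n^2)$ such steps the schedule is valid.
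\end{proof}

\subsection{Reduction to fractional schedules}
For general $m$, it is enough to round fractional schedules in pseudopolynomial time.

\begin{lemma}\label{lem:reduce}
Let $\rho\ge1$. Suppose that every fractional schedule of delay $d\ge d_0$ can be turned into a valid schedule on $m+a$ lanes with delay at most $\rho d$, in expected time polynomial in $n$, $d$, and $T$. Then a valid schedule on $m+a$ lanes with delay at most $(1+\epsilon)\rho\,\OPT$ can be found in expected time polynomial in the input size, $\rho$, $d_0$, and $1/\epsilon$. The same holds with both statements restricted to separated instances.
\end{lemma}

\begin{proof}
We can test whether $\OPT=0$ directly. Otherwise, consider an integer guess $D\ge1$. Put $d_1=\max(d_0,\lceil2n/\epsilon\rceil)$, $d=d_1+n$, and $w=D/d_1$. Define a rounded instance by $p'_j=\lceil p_j/w\rceil$ and $r'_j=\max(\lceil r_j/w\rceil,r'_i+p'_i)$, where the second term is present when $j$ has a predecessor $i$ on its lane. Induction along each lane gives $r_j\le wr'_j\le r_j+nw$.

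If $D\ge\OPT$, number the platoons by their crossing times in an optimal schedule, and set $S'_j=\lceil S_j/w\rceil+j$. Then $S_i+p_i\le S_j$ implies $S'_i+p'_i\le S'_j$, so $S'$ is a valid $m$-lane schedule of the rounded instance, with delay at most $d$. Conversely, a valid schedule of the rounded instance with delay $\rho d$, multiplied by $w$, is valid for the original instance on the same number of lanes. Its delay is at most $w(\rho d+n)\le(1+\epsilon)\rho D$.

Next, sort the numbers $0$, $r'_j$, and $r'_j+p'_j$, and contract each gap longer than $\lceil\rho d\rceil+1$ to that length. For delays in $[0,\rho d]$, this does not change which platoons finish before which others start. It therefore affects neither validity nor the number of lanes, and it leaves $T=O(n\rho d)$.

The linear program for this instance is feasible whenever $D\ge\OPT$, and $\OPT\le\sum_jp_j$. By binary search, find a feasible guess $D$ such that $D=1$ or $D-1$ is infeasible. Then $D\le\OPT$, and we round the fractional schedule for $D$.
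\end{proof}

\subsection{Rounding at every scale}
Let $\Lambda=2^h$, and divide time into \emph{windows} $[i\Lambda,(i+1)\Lambda)$. A \emph{profile} is a nonnegative function of bounded support that is constant on each \emph{slot} $[t,t+1)$, for integer $t$. For a window $W$ beginning at $t_0$, define
\[
\|f\|_W=f(t_0)+\sum_{t=t_0+1}^{t_0+\Lambda-1}|f(t)-f(t-1)|,\qquad \|f\|=\sum_W\|f\|_W .
\]
This is a norm, and $f(t)\le\|f\|_W$ for $t\in W$. The indicator of at most $\Lambda$ consecutive slots has norm at most $3$.

\begin{lemma}\label{lem:round}
Suppose that each of a set of items has an explicitly listed probability distribution over profiles of norm at most $V$. Let $\bar F$ be the expected sum of the profiles, and let $c\ge20V$. In polynomial time we can choose for each item a profile of positive probability, so that their sum $F$ has the following properties.
\begin{enumerate}
\item[(a)] For every integer $i\ge0$, the function $\bar F-F$ is $(c(i+1),\,4c\Lambda2^{-i})$-bounded.
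\item[(b)] If every profile is supported on at most $d$ slots, then $\bar F-F$ is $(cd/\Lambda,\,10c\Lambda)$-bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
We change the probabilities gradually, and let $F$ denote the current expected sum. An item is \emph{open} if at least two of its profiles have positive probability. The \emph{weight} $\mu_W$ of a window is the sum of $\E\|f\|_W$ over the open items. Each window goes through its own sequence of stages. A stage that begins with $\mu_W=\mu$ ends as soon as $\mu_W\le\mu/2$. If a stage would begin with $\mu\le c$, the window instead \emph{retires}, and imposes no further constraints.

At the start of a stage, write each profile on $W$ as $f_\uparrow-f_\downarrow$. Here $f_\uparrow$ is $f(t_0)$ plus the increases of $f$ so far, and $f_\downarrow$ is the sum of its decreases so far. Let $F_\uparrow$ and $F_\downarrow$ be the expected sums of these functions over the items open at the start of the stage. Both are nondecreasing, and initially their sum at the last slot is $\mu$. As \emph{checkpoints} take the first and last slots of $W$, and each two consecutive slots at which $\lfloor(F_\uparrow+F_\downarrow)/c\rfloor$ differs. There are at most $2+2\mu/c\le4\mu/c$ checkpoints. Throughout the stage we keep fixed:
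\begin{itemize}
\item the values of $F_\uparrow$ and $F_\downarrow$ at the checkpoints, and
\item the integral of $F$ over each of the $2^g$ equal parts of $W$, where $g=\min(h,\lfloor\log_2(\mu/c)\rfloor)$.
\end{itemize}
These are at most $9\mu/c<18\mu_W/c$ linear equations. If $\nu>0$ items are open, the weights sum to at most $V\nu$, so there are fewer than $\nu$ equations in all. The positive probabilities have at least $\nu$ degrees of freedom. We can therefore move them, respecting all equations, until another one becomes zero. We update the stages and repeat until no item is open.

If a slot $t$ lies strictly between consecutive checkpoints $t_1$ and $t_2$, then $F_\uparrow(t)-F_\downarrow(t)$ stays between $F_\uparrow(t_1)-F_\downarrow(t_2)$ and $F_\uparrow(t_2)-F_\downarrow(t_1)$, which differ by less than $c$. So one stage changes each value of $F$ on $W$ by less than $c$. After retirement each value falls by at most $c$, since the open items contribute at most that much to it.

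Let $I$ be one of the $2^i$ equal parts of $W$, where $i\le h$; call $i$ its depth. Stages with $\mu\ge c2^i$ preserve $\int_IF$, and there are at most $i$ other stages. Hence
\[
\int_I(\bar F-F)\le c(i+1)|I|.
\]
The case $i=h$ gives (a) for all $i\ge h$. For $i<h$, it suffices to check (a) on intervals with integer endpoints. Such an interval is a union of parts of depth $i$ and at most two parts of each depth $i'>i$. Since $\sum_{i'>i}2c(i'-i)\Lambda2^{-i'}\le4c\Lambda2^{-i}$, we obtain (a).

For (b), the integral over a whole window is preserved until retirement, and then falls by at most $cd$. Each of the two partial windows at the ends of an interval contributes at most $5c\Lambda$, by (a) with $i=0$.
\end{proof}

For a power of two $c$, call a schedule \emph{$(c,\Lambda)$-graded} if its crossing times are integers and $\lambda-m$ is $(c(i+1),4c\Lambda2^{-i})$-bounded for every integer $i\ge0$. Taking $i=h$ and integrating over one slot shows that a graded schedule satisfies
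\begin{equation}\label{eq:point}
\lambda\le m+c(h+5).
\end{equation}

\subsection{Cancelling overloads}
Our next goal is to remove the dependence on $h$ from~\eqref{eq:point}. In this subsection we ignore validity, and allow platoons to move in either direction. Times are rational. Every construction takes expected time polynomial in $n$, $\ell$, the time spanned by the schedule, and the size of the numbers involved.

Let $\ell$ be a positive integer, and let $u\ge0$, $0<\delta\le1/4$, and $s\ge1$. A schedule is \emph{$(\ell,u,\delta,s)$-balanced} if
\[
\lambda-\ell\ \text{ is $(\delta,\delta s)$-bounded}\qquad\text{and}\qquad(\lambda-\ell)^+\ \text{ is $(u,\delta s)$-bounded}.
\]
Thus, at time scale $s$, the average load is barely more than $\ell$ and the average overload is about $u$ or less.

We will add artificial platoons, called \emph{ghosts}, and discard them at the end of each construction. An \emph{object} is a platoon or a ghost. A \emph{train} is a set of objects placed back to back and moved as a unit. A \emph{thread} is a finite sequence of trains, the first extending to $-\infty$ and the last to $+\infty$. Between consecutive trains of a thread is a \emph{joint}, at which the first train ends at some time $\te$ and the second starts at some time $\ts$. The \emph{overlap} of the joint is $z=\te-\ts$, which is negative for a gap. However their trains are placed, $\ell$ threads have total load
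\begin{equation}\label{eq:load}
\ell+\sum_{\text{joints}}\bigl(\one[\ts\le t]-\one[\te\le t]\bigr)
\end{equation}
at time $t$.

\begin{lemma}\label{lem:threads}
Given an $(\ell,u,\delta,s)$-balanced schedule, we can divide time into \emph{cells} with lengths in $[s,3s]$, and add ghosts with load $\gamma$, so that $\int_C(\lambda+\gamma)\ge\ell|C|$ for every cell $C$. We can then move each object by $O((u+1)s)$, and arrange the objects into $\ell$ threads and some leftover \emph{strays}, with the following properties. Here a joint belongs to the cell containing its time $\ts$.
\begin{enumerate}
\item[(a)] The joints of each thread belong to distinct cells, in increasing order.
\item[(b)] The joints of each cell $C$ satisfy $0\le\sum z\le5\delta s$ and $\sum z^+\le u|C|+\delta s$.
\item[(c)] Each stray lies inside a cell without joints, and the strays of a cell have total length at most $5\delta s$.
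\end{enumerate}
\end{lemma}

\begin{proof}
The average load on $[2is,(2i+1)s]$ is less than $\ell+1$. So this interval contains a time $t_i$, not an endpoint of any platoon, with $\lambda(t_i)\le\ell$. These times are the cell boundaries. Around each $t_i$, add ghosts that raise the load to exactly $\ell$, short enough that they contain no platoon endpoint and add at most $\delta s$ to any cell. At one boundary before all platoons, extend these ghosts to $-\infty$ and omit all earlier ones; do the symmetric thing at a boundary after all platoons. If $\int_C(\lambda+\gamma-\ell)$ is negative for a cell $C$, add ghosts at times in $C$ where the load is below $\ell$, until this integral is zero. We now have
\[
0\le\int_C(\lambda+\gamma-\ell)\le5\delta s,\qquad \int_C(\lambda+\gamma-\ell)^+=\int_C(\lambda-\ell)^+\le u|C|+\delta s.
\]

The load is $\ell$ at both ends of $C$, so equally many objects end and start in $C$. Pair the $i$th end with the $i$th start, and call the end time minus the start time the \emph{difference} of the pair. At any time $t\in C$, exactly $(\lambda+\gamma-\ell)^+(t)$ pairs have had their start but not their end. So the positive differences sum to the second integral above, and all the differences sum to the first.

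The pairs link objects into paths and cycles. A path leads from an object that crosses the left boundary of $C$, through objects inside $C$, to one that crosses the right boundary. A cycle consists of objects inside $C$, and its differences sum to their total length. If there is no path, the objects of the cycles become strays, and (c) holds. Otherwise, insert the objects of all cycles into one of the paths. On each path, place the inner objects back to back behind the first object, forming a train. The path becomes a single joint, whose overlap is the sum of the differences on the path and on any cycles inserted into it. This gives (b), and shows that objects move by $O((u+1)s)$.

Every train starts with an object that crosses a boundary. Following the joints from the $\ell$ ghosts that extend to $-\infty$ therefore gives $\ell$ threads that contain all trains and satisfy (a).
\end{proof}

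The next lemma is the main step. Define
\[
\psi(u)=\min\bigl(\sqrt u,\ u-(1-e^{-u})^2\bigr).
\]
The first term will reduce large overloads quickly, and the second continues to make progress on small ones.

\begin{lemma}\label{lem:cancel}
There is an absolute constant $A\ge1$ with the following property. Given an $(\ell,u,\delta,s)$-balanced schedule and $U\ge\max(u,1)$, let $R=s(U/\delta)^A$. We can move each platoon by at most $R$ so that the new load $\lambda'$ satisfies:
\begin{enumerate}
\item[(a)] $(\lambda'-\ell)^+$ is $(\psi(u)+A\delta,\,R)$-bounded;
\item[(b)] whenever $\lambda$ is $(\mu,\beta)$-bounded with $\mu\ge\ell-U$, the load $\lambda'$ is $(\mu+A\delta,\,\beta+R)$-bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:threads}, and write $t_C$ for the left end of a cell $C$. Put
\[
N=\lceil U/\delta\rceil,\qquad q=\delta s,\qquad Q=N^4q,\qquad L=N^5,\qquad M=A_0N^{22}q,
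\]
where $A_0$ is a large absolute constant. Note that $N\ge4$, $1/N\le\delta$, and $Q\ge N^3Us$. Divide time into \emph{blocks} of length $M$, and assign the joints of $C$ to the block containing $t_C$.

\emph{Making the joints sparse.}
Apply two-way rounding to the numbers $z/q$. One family consists of the initial segments of each thread's sequence of joints. The other contains, for each cell, the set of its joints and the set of its joints with $z>0$. Shift each train by the sum, over the joints before it, of the original overlap minus the rounded overlap. Each shift is less than $q$ in absolute value, and each overlap becomes its rounded value. Fuse the trains that now meet with overlap zero. The remaining overlaps are multiples of $q$, and in each cell
\begin{equation}\label{eq:cell}
0\le\sum z\le5q,\qquad\sum z^+\le u|C|+2q,\qquad\sum|z|\le7Us.
\end{equation}
In particular, a cell has at most $7N$ joints, and their times $\te$ and $\ts$ are within $11Us$ of $t_C$.

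\emph{Cutting the threads.}
Divide the joints of each thread into consecutive groups of $L$, with fewer than $L$ left over. Give each joint in a full group the value $1/L$, and apply two-way rounding with the groups as one family and the blocks as the other. This \emph{marks} one joint in each group, and $O(1+NM/(sL))$ joints in each block. Cutting just before every marked joint divides the joints into \emph{pieces}, each with fewer than $2L$ joints.

\emph{Shifting at random.}
Give each piece an independent uniform phase $\varphi\in\{0,q,\dots,Q-q\}$. For a joint with overlap $z$, let $Z$ be the total overlap of the earlier joints in its piece, and set
\[
x=(\varphi+Z)\bmod Q,\qquad x'=(\varphi+Z+z)\bmod Q.
\]
Shift the train after the joint by $x'$. Shift the first train of a thread by the value $x$ of its first joint, if there is one. The train before an unmarked joint is then shifted by $x$, so by~\eqref{eq:load} this joint contributes
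\[
\chi(t)=\one[\ts+x'\le t]-\one[\te+x\le t]
\]
to the load. For a marked joint, the true contribution differs from $\chi$ by $\pm1$ on an interval of length at most $Q$. All these functions vanish at distance more than $2Q$ from $t_C$. Let $G$ be the sum of $\chi$ over all joints, and let $\gamma'$ be the new load of the ghosts. Accounting for marked joints and strays, every block $J$ satisfies
\begin{equation}\label{eq:error}
\int_J|\lambda'+\gamma'-\ell-G|=O\Bigl(Q+\frac{QNM}{sL}+\delta M\Bigr)=O(\delta M).
\end{equation}

\emph{The expected overload.}
For each joint, let
\[
\kappa=\frac{z+x-x'}{Q}=\Bigl\lfloor\frac{\varphi+Z+z}{Q}\Bigr\rfloor-\Bigl\lfloor\frac{\varphi+Z}{Q}\Bigr\rfloor .
\]
Since $|z|<Q$, we have $\kappa\in\{-1,0,1\}$ and $\E|\kappa|=|z|/Q$. If $\kappa=1$ then $x'<z$, and if $\kappa=-1$ then $x<-z$. So $\chi$ is $\kappa$ times the indicator of an interval of length $Q$ that starts between $\te$ and $\ts$. Let $H$ be obtained from $G$ by moving each of these intervals to $[t_C,t_C+Q)$. By~\eqref{eq:cell},
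\[
\E\int_J|G-H|=O(Us\cdot UM/Q)=O(\delta M).
\]

Fix a time $t$. Then $H(t)$ is the sum of $\kappa$ over the joints with $t-Q<t_C\le t$. Within a piece these joints are consecutive, so their values of $\kappa$ telescope. If their total overlap is $\zeta Q$, the piece contributes $\lfloor\zeta\rfloor$ or $\lceil\zeta\rceil$, with mean $\zeta$ and variance at most $|\zeta|$. Separating the pieces by the sign of $\zeta$ gives $H(t)=X-Y$, where $X$ and $Y$ are independent and nonnegative. By~\eqref{eq:cell}, their means satisfy
\[
\bar X\le u+O(\delta),\qquad 0\le\bar X-\bar Y=O(\delta).
\]
A piece contributes zero with probability at most $e^{-|\zeta|}$. Hence
\[
\E(X-Y)^+\le\bar X-\Pr[X\ge1]\Pr[Y\ge1]\le\bar X-(1-e^{-\bar X})(1-e^{-\bar Y}).
\]
The function $v-(1-e^{-v})^2$ has derivative in $[1/2,1]$ for $v\ge0$, so this is at most $u-(1-e^{-u})^2+O(\delta)$. The variance bound also gives
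\[
\E(X-Y)^+\le(\bar X-\bar Y)+\tfrac12\sqrt{\bar X+\bar Y},
\]
which is at most $\sqrt u+O(\delta)$ when $u\ge1$. When $u<1$, the minimum defining $\psi(u)$ is its second term. In either case we conclude that
\begin{equation}\label{eq:mean}
\E\int_JG\le O(\delta)M,\qquad\E\int_JG^+\le(\psi(u)+O(\delta))M.
\end{equation}

\emph{All blocks at once.}
Call $J$ bad if one of these two integrals exceeds its bound in~\eqref{eq:mean} by more than $\delta M$. The integrals depend only on the $O(NM/q)$ pieces that have a joint in $J$ or an adjacent block. Changing one phase changes each integral by at most $4LQ$. By bounded differences, $J$ is bad with probability at most
\[
2\exp\Bigl(-\Omega\Bigl(\frac{(M/N)^2}{(NM/q)(LQ)^2}\Bigr)\Bigr)=2\exp(-\Omega(A_0N)).
\]
Each piece affects $O(L)$ blocks, so this event shares variables with $O(LNM/q)=O(A_0N^{28})$ such events. For large enough $A_0$, the local lemma finds phases with no bad block.

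By~\eqref{eq:error}, the function $(\lambda'+\gamma'-\ell)^+$ is now $(\psi(u)+O(\delta),O(UM))$-bounded, and $\lambda'+\gamma'-\ell$ is $(O(\delta),O(UM))$-bounded. For the partial blocks at the ends of an interval, both statements use the bound on the positive part. The first statement gives (a).

For (b), note that every object has moved by at most some $B=O(Q)$ in total. Given an interval $I$, let $I^-$ be the union of the cells whose $B$-neighborhoods lie in $I$. The ghost mass originally in $I^-$ is still in $I$, so
\[
\int_I\gamma'\ge\int_{I^-}\gamma\ge\ell|I^-|-\int_{I^-}\lambda\ge(\ell-\mu)|I^-|-\beta.
\]
Subtracting this from our bound on $\int_I(\lambda'+\gamma')$ gives
\[
\int_I\lambda'\le(\mu+O(\delta))|I|+\beta+(\ell-\mu)(|I|-|I^-|)+O(UM).
\]
Here $\ell-\mu\le U$ and $0\le|I|-|I^-|=O(Q)$. Taking $A$ large enough completes the proof.
\end{proof}

Once the overload is sparse enough, it fits on a single lane.

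\begin{lemma}\label{lem:absorb}
Given an $(\ell,u,\delta,s)$-balanced schedule with $u,\delta\le1/1000$, we can move each platoon by $O(s)$ so that the load is at most $\ell+1$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:threads}, so that $\sum z^+\le s/250$ in every cell, and let $Q=s/10$. Along each thread, lay the positive overlaps end to end and cut them into \emph{portions} of size $Q$, ignoring an incomplete last portion. Each portion independently picks a joint, with probability proportional to that joint's share of the portion. The expected number of picks in any cell is at most $1/25$.

For each two portions, consider the bad event that their picks lie in equal or adjacent cells. The bad events involving a given portion have total probability at most $3/25$. Each event involves two portions, and $6/25<1/4$, so the local lemma finds picks that avoid all bad events.

Shift each train by the sum of $z^+$ over the joints before it, minus $Q$ times the number of picks among those joints. This shift lies in $[-Q,Q]$. A picked joint now has overlap $Q$, and every other joint has overlap at most zero. By~\eqref{eq:load}, each picked joint adds one to the load on an interval within $s/5$ of its cell. These intervals are pairwise disjoint. Finally, place the strays of each cell back to back around its midpoint. Their cell has no joints and their total length is at most $s/200$, so they avoid all of these intervals.
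\end{proof}

\begin{lemma}\label{lem:level}
Let $U$ be at least a sufficiently large absolute constant, and let $\beta\ge1$. If $\lambda-\ell$ is $(1/U,\beta)$-bounded and $(\lambda-\ell)^+$ is $(U,\beta)$-bounded, then we can move each platoon by at most $\beta U^{O(\log\log U)}$ so that the load is at most $\ell+1$.
\end{lemma}

\begin{proof}
The schedule is $(\ell,U,1/U,U\beta)$-balanced. For $u\le U$ and $\delta\ge1/U$, Lemma~\ref{lem:cancel}, with $\mu=\ell+\delta$ in part (b), replaces the parameters $(u,\delta,s)$ by
\[
\bigl(\psi(u)+A\delta,\ (A+1)\delta,\ sU^{O(1)}\bigr).
\]
Repeat this until $u\le1/1000$. Let $\theta=(1-e^{-1/1000})^2/2$. As long as $A\delta\le\theta$, a round replaces $u$ by at most $\min(\sqrt u+1,u-\theta)$, so $O(\log\log U)$ rounds suffice. Over this many rounds $\delta$ grows only to $(\log U)^{O(1)}/U$. For large $U$, then, $A\delta\le\theta$ holds throughout, and we can finish with Lemma~\ref{lem:absorb}.
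\end{proof}

We cannot apply Lemma~\ref{lem:level} directly to a graded schedule, because $U$ would grow with $h$. Instead we first halve the overload repeatedly, beginning at the finest time scale. Part (b) of Lemma~\ref{lem:cancel} protects the bounds at coarser scales until they are needed.

\begin{lemma}\label{lem:halve}
Let $K$ be a power of two that is sufficiently large in terms of $c$, and put $b_K=\Lambda2^{-K/(2c)}$. We can move each platoon of a $(c,\Lambda)$-graded schedule by at most $b_K$ so that the new load $\lambda'$ satisfies:
\begin{enumerate}
\item[(a)] $(\lambda'-m-K)^+$ is $(2K,b_K)$-bounded;
\item[(b)] whenever $\lambda$ is $(\mu,\beta)$-bounded with $\mu\ge m$, the load $\lambda'$ is $(\mu+K^{-2},\,\beta+b_K)$-bounded;
\item[(c)] $\lambda'-m-K$ is $(0,9cb_K)$-bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $i=K/(2c)-1$ in the definition of a graded schedule shows that $\lambda$ is $(m+K/2,8cb_K)$-bounded. So (c) follows from (b). We prove (a) and (b) by downward induction on $K$. If $K\ge c(h+5)$, no movement is needed, by~\eqref{eq:point}.

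Otherwise $b_{2K}>1/32$. By (a) and (c), the schedule obtained for $2K$ is $(m+2K,4K,\delta,s)$-balanced, with $\delta=K^{-3}$ and $s=9cb_{2K}/\delta\ge1$. Apply Lemma~\ref{lem:cancel} with $U=4K$. Here $R=cK^{O(1)}b_{2K}$, whereas $b_K=2^{K/(2c)}b_{2K}$. So $b_{2K}+R\le b_K$ for large $K$, which bounds the total movement. The overload above $m+2K$ now has rate at most $2\sqrt K+AK^{-3}\le K$. The overload above $m+K$ therefore has rate at most $2K$, giving (a). Part (b) follows from $(2K)^{-2}+AK^{-3}\le K^{-2}$.
\end{proof}

\begin{lemma}\label{lem:flat}
For fixed $c$ and any $0<\epsilon\le1/2$, we can move each platoon of a $(c,\Lambda)$-graded schedule by at most $\epsilon\Lambda$ so that the load is at most $m+O(\log(1/\epsilon))$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:halve}, and then Lemma~\ref{lem:level} with $\ell=m+K$, $U=2K$, and $\beta=9cb_K$. The load becomes at most $m+K+1$. The movement is $\Lambda2^{-K/(2c)}K^{O(\log\log K)}$, which is at most $\epsilon\Lambda$ for a suitable $K=O(\log(1/\epsilon))$. If $\beta<1$ for this $K$, then $K\ge c(h+5)$, and the original schedule already suffices.
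\end{proof}

\subsection{Separate incoming lanes}

\begin{lemma}\label{lem:separate}
Let $c=128$. Given a fractional schedule of delay $d$ for a separated instance, and a power of two $\Lambda\ge d$, we can find in polynomial time a valid $(c,\Lambda)$-graded schedule with delay at most $d$ for which $\lambda-m$ is $(cd/\Lambda,10c\Lambda)$-bounded.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:round} with the platoons as items. The profile for crossing time $S_j$ is the indicator of $[r_j,r_j+p_j+d)\setminus[S_j,S_j+p_j)$. It covers $d$ slots in at most two intervals, so its norm is at most $6$. The conclusions follow from $\lambda-m\le\lambda-\E\lambda=\bar F-F$.
\end{proof}

\begin{theorem}\label{thm:one}
For a separated instance, a valid schedule on $m+1$ lanes with delay $O(\OPT)$ can be found in expected polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, it suffices to round a fractional schedule of delay $d$. Let $K$ be a sufficiently large constant power of two, and let $\Lambda$ be the least power of two that is at least $cK^2d$, where $c=128$. Apply Lemmas~\ref{lem:separate} and~\ref{lem:halve}. Then $\lambda'-m$ is $(2K^{-2},11c\Lambda)$-bounded, and $(\lambda'-m)^+$ is $(3K,\Lambda)$-bounded. Lemma~\ref{lem:level}, with $\ell=m$, $U=3K$, and $\beta=11c\Lambda$, reduces the load to $m+1$. Each platoon has moved by at most some $B=O(d)$. Postponing all platoons by $B$ gives a valid schedule with delay at most $d+2B$.
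\end{proof}

\begin{theorem}\label{thm:eps}
For a separated instance and $0<\epsilon\le1/2$, a valid schedule on $m+O(\log(1/\epsilon))$ lanes with delay at most $(1+\epsilon)\OPT$ can be found in expected time polynomial in the input size and $1/\epsilon$.
\end{theorem}

\begin{proof}
Given a fractional schedule of delay $d$, apply Lemmas~\ref{lem:separate} and~\ref{lem:flat} with $d\le\Lambda<2d$, and postpone all platoons by $2\epsilon d$. The result is valid, with delay at most $(1+4\epsilon)d$. Now use Lemma~\ref{lem:reduce} and rescale $\epsilon$.
\end{proof}

\subsection{Shared incoming lanes}
Shared lanes cause two further problems. Consecutive platoons cannot be rounded independently, and even a small movement may push one of them into the next. We deal with both by collecting the idle time of each incoming lane into pauses of length about $d$. The pauses must be placed at random in a way that does not increase the largest expected load. In order to use Lemma~\ref{lem:round}, each random choice must also affect only a constant number of them.

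Fix $0<\epsilon\le1$. In this subsection, constants and the exponents of running times may depend on $\epsilon$, and $d$ is at least a sufficiently large constant. For a set $\Pi$ of integers, let $\sigma(v)$ be the distance from the integer $v$ to the first member of $\Pi$ that is at least $v$.

\begin{lemma}\label{lem:points}
There are an integer $B=\Theta(d)$ and a random set $\Pi$ of integers, unbounded in both directions, whose consecutive members differ by between $d$ and $(1+\epsilon)d$, such that:
\begin{enumerate}
\item[(a)] the distribution $\pi$ of $\sigma(v)$ does not depend on $v$;
\item[(b)] the values $\sigma(iB)$, for integer $i$, are independent. Given these values, the parts of $\Pi$ in the \emph{stretches} $[iB,(i+1)B)$ are independent, and each depends only on the values at its own two ends.
\end{enumerate}
The probabilities of the outcomes for one stretch can be computed in time polynomial in $d$.
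\end{lemma}

\begin{proof}
Let $g=\lfloor\epsilon d\rfloor$. Begin with the stationary renewal process whose gaps are uniform on $\{d,\dots,d+g\}$, with mean $\bar d=d+g/2$. For this process, $\sigma$ is a stationary Markov chain on $\{0,\dots,d+g-1\}$, with $\pi(x)=\Pr[\text{gap}>x]/\bar d$.

Let $\nu=\lceil24/\epsilon\rceil$ and $b=\lceil\nu\bar d\rceil+2d$, and condition on $\sigma(0)=x$. For $b-2d\le v<b$, the number $y=(v-x)/\nu$ is within $g/4$ of $\bar d$. With constant probability, each of the first $\nu-1$ gaps after $x$ is within $g/(4\nu)$ of $y$. In that case the remaining distance to $v$ is a possible gap. So $v$ is a point of the process with probability $\Omega(1/d)$. Summing over the last point before $b$ gives
\[
\Pr[\sigma(b)=x'\mid\sigma(0)=x]=\Omega(\Pr[\text{gap}>x']/d)=\Omega(\pi(x')).
\]
Thus every $b$ steps, with constant probability, the chain is resampled from $\pi$. For some constant multiple $b'$ of $b$, the $b'$-step transition probabilities therefore satisfy $P(x,x')\ge\pi(x')/2$. Put $B=2b'$.

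To construct $\Pi$, draw the values $\sigma(iB)$ independently from $\pi$. Given the values $x$ and $x''$ at the ends of a stretch, give its midpoint the value $x'$ with probability
\[
P(x,x')+\frac{\pi(x')P(x',x'')}{\pi(x'')}-\pi(x').
\]
These numbers are nonnegative and sum to one. Averaging over $x''$ shows that $(x,x')$ has probability $\pi(x)P(x,x')$, and averaging over $x$ shows that $(x',x'')$ has probability $\pi(x')P(x',x'')$. Fill in each half of the stretch by running the Markov chain conditioned on its two end values, and let $\Pi$ be the set of zeros of $\sigma$. Each half is distributed as the stationary chain, which gives (a), and (b) holds by construction. A stretch contains $O(1)$ points, so its outcomes can be enumerated.
\end{proof}

\begin{lemma}\label{lem:shared}
Let $\Lambda$ be the power of two in $[2d,4d)$. For some constant $c$, any fractional schedule of delay $d$ can be turned in polynomial time into a valid $(c,\Lambda)$-graded schedule with delay at most $(2+\epsilon)d$, in which consecutive platoons of an incoming lane are either back to back or at least $d$ apart.
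\end{lemma}

\begin{proof}
We first describe a random schedule, drawn independently for each incoming lane. Number the platoons of a lane $1,2,\dots$ in order, and let $P_j=p_1+\dots+p_j$, with $P_0=0$. In the fractional schedule, $\Pr[S_j-P_{j-1}\le v]$ is nonincreasing in $j$. So for each integer $v$ there is a random index $J(v)\ge0$ with
\[
\Pr[J(v)\ge j]=\Pr[S_j-P_{j-1}\le v].
\]
Draw $\Pi$ as in Lemma~\ref{lem:points}, and draw $J(v)$ independently for each $v\in\Pi$. The event $J(v)\ge j$ is impossible if $v<r_j-P_{j-1}$, and certain if $v\ge r_j-P_{j-1}+d$. Members of $\Pi$ are at least $d$ apart, so $J$ is always nondecreasing on $\Pi$.

Let $v_j$ be the first $v\in\Pi$ with $J(v)\ge j$, and let platoon $j$ cross at time $v_j+P_{j-1}$. Its delay lies between $0$ and $(2+\epsilon)d$. The space between platoons $j$ and $j+1$ is $v_{j+1}-v_j$, which is zero or at least $d$. Every outcome is therefore valid and has the required spacing.

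Given $\Pi$, we have $\Pr[v_j\le v]=\Pr[S_j-P_{j-1}\le v]$ for all $v\in\Pi$. So $v_j$ is distributed as the first member of $\Pi$ that is at least $S_j-P_{j-1}$. By Lemma~\ref{lem:points}(a), the new crossing time is distributed as $S_j$ plus an independent sample from $\pi$. The new expected load is thus an average of translates of the old one, and is at most $m$.

For consecutive members $v<v'$ of $\Pi$, call $[v+P_{J(v)},\,v'+P_{J(v)})$ a \emph{pause}, and assign it to the stretch containing $v$. The pauses and platoons of a lane partition the time line. Let $F$ be the sum, over all lanes, of the indicators of the pauses assigned to stretches that meet $[-2d,T+3d]$. Then $\lambda=k-F$ on $[0,T+3d)$, and $\lambda=0$ elsewhere. It remains to choose an outcome in which $\E F-F$ obeys the bounds of Lemma~\ref{lem:round}(a).

We apply that lemma three times, treating all lanes together. The first time, the items are the values $\sigma(iB)$ for even $i$. The profile for a value is the conditional expectation of the pauses of the adjacent stretches. Every stretch has exactly one even end, so by Lemma~\ref{lem:points}(b), the chosen profiles sum to the conditional expectation of $F$ given all the chosen values. The second time, we keep these values fixed and treat odd $i$ in the same way. The third time, the items are the stretches. An outcome for a stretch consists of its points and their indices $J(v)$, and its profile is the sum of its pauses.

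A stretch has $O(1)$ pauses, each of length at most $\Lambda$. So in all three applications, each item has polynomially many profiles, of norm $O(1)$. The three errors add up to $\E F-F$, and the resulting schedule is $(c,\Lambda)$-graded for a constant $c$.
\end{proof}

\begin{theorem}\label{thm:shared}
For every fixed $\epsilon>0$ there is a constant $a$ such that, for any instance, a valid schedule on $m+a$ lanes with delay at most $(2+\epsilon)\OPT$ can be found in expected polynomial time.
\end{theorem}

\begin{proof}
Assume $\epsilon\le1$. Given a fractional schedule of delay $d$, apply Lemma~\ref{lem:shared}, and treat each maximal run of back-to-back platoons on an incoming lane as a single platoon. Lemma~\ref{lem:flat}, with parameter $\epsilon/8$, reduces the load to $m+O(1)$ and moves each run by at most $\epsilon d/2$. Runs on the same lane were at least $d$ apart, so they remain disjoint and in order. Postponing everything by $\epsilon d/2$ gives a valid schedule with delay at most $(2+2\epsilon)d$. Now use Lemma~\ref{lem:reduce} and rescale $\epsilon$.
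\end{proof}

\section{Hardness}
We now show that a constant number of spare lanes does not allow the optimum to be matched exactly. We rely on the following theorem from~\cite{OpenAI}: for every fixed integer $c\ge0$, it is NP-hard to distinguish bin packing instances that fit in a given number $m$ of bins from those that need more than $m+c$ bins.

Scale such an instance so that its item sizes and its bin capacity $d$ are integers. Make one platoon for each item, with the item's size as its length, and add $m$ long platoons of length $d+1$. Release all platoons at time zero, on separate incoming lanes.

\begin{lemma}\label{lem:bins}
If the items fit in $m$ bins, there is a valid schedule on $m$ lanes with delay at most $d$. If there is a valid schedule on $m+a$ lanes with delay at most $d$, the items fit in $m+2a$ bins.
\end{lemma}

\begin{proof}
Given a packing, send the items of each bin down one lane, followed by a long platoon. Conversely, if the delay is at most $d$, each long platoon is last on its lane, and the items before it fit in one bin. On each of the other $a$ lanes, all items but the last fit in one bin, and the last fits in another.
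\end{proof}

\begin{theorem}\label{thm:hard}
For every fixed $a\ge0$, it is NP-hard to find a valid schedule on $m+a$ lanes with delay at most $\OPT$, even for separated instances.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bins}, comparing the delay of such a schedule with $d$ distinguishes the two kinds of bin packing instances for $c=2a$.
\end{proof}

\section{Conclusion and Future Work}
A constant number of spare lanes is enough to schedule a merge of any width with delay within a constant factor of optimal. When platoons arrive on separate lanes, one spare lane suffices, and the approximation ratio approaches one exponentially fast as more are added.

Our one-lane algorithm moves platoons too far to preserve their order on a shared incoming lane, and we do not know whether one spare lane suffices in that setting. Nor do we know whether the factor of two in Theorem~\ref{thm:shared} is necessary. The constant in Theorem~\ref{thm:one} is far too large for practical use, and a simpler or deterministic algorithm would be welcome. Finally, our model has no weaving conflicts between platoons bound for different outgoing lanes, and it would be interesting to know which such conflicts can be added without losing these guarantees.

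{\raggedright
}

\end{document}
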